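\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,dsfont,booktabs,tabularx,enumitem,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Without Value Iteration: A Short Proof of the Double-Threshold
Rule for Expiring Status Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahmed, Ghosh, Wang and Shroff study a sender that pays to transmit
samples with bounded i.i.d.\ lifetimes over a memoryless lossy channel.
Their main theorem says that it is optimal to transmit when the
receiver's remaining lifetime is at most a threshold, and that this
threshold is non-decreasing in the sender's stored lifetime. We give a
short proof. We (i)~reduce the Bellman equation to one recursion for the
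value of a delivery, (ii)~obtain the theorem from two finite inductions
on that recursion, and (iii)~show that the thresholds lie in the
originally stated range exactly when $p_sr>c$, where $p_s$ is the success
probability, $r$ the reward per slot and $c$ the transmission cost.
Otherwise a ``never transmit'' threshold must be allowed. The argument
needs no value iteration, and it also justifies an inequality that the
original proof leaves unsupported.
\end{abstract}

\section{Introduction}
A battery-powered sensor that reports to a remote controller pays for
every transmission, including those that the channel drops. It must
therefore judge when an update is worth its price. The \emph{Age of
Information}~\cite{kaul} bases this judgment on how old the controller's
data is. Ahmed, Ghosh, Wang and Shroff~\cite{ahmed} base it on how long
the data will stay useful. They give each sample a random
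\emph{expiration time} and treat scheduling as a Markov decision process
(MDP) with one timer at each end of the link. Their main
result~\cite[Theorem~2]{ahmed} is that the optimal policy follows a
\emph{double-threshold} rule in these two timers.

The usual route to such a rule is to show that value iteration preserves
some property of the value function. Supermodularity is the classical
choice~\cite{topkis}, and weaker sufficient conditions are
known~\cite{krishnamurthy}. For models with one age at each end of the
link, Gong \emph{et al.}~\cite{gong} analyze discounted value iteration
and then pass to the average cost, while Soleymani \emph{et
al.}~\cite{soleymani} obtain a monotone switching curve under discounting.
Both bound the effect of changing the sender's state alone by the effect
of changing the two states together. The inequality behind our second
induction is of the same type. Their models have controlled sensing and no
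random lifetimes, so their results do not cover the present one.

The only earlier argument that we know for expiring samples is the one
in~\cite{ahmed}. It shows that the value iterates are monotone in each
timer, takes a limit, and then compares the two actions. The comparison in
the sender's timer uses an inequality that monotonicity does not imply
(Remark~\ref{rem:gap}).

We work instead with a single quantity, the \emph{value of a delivery},
written in terms of post-decision states (a standard
device~\cite{powell}). It satisfies a recursion of its own, in which each
timer can be lowered by one, so we can induct on the timers themselves.
Table~\ref{tab:compare} compares the two arguments.

\begin{table}[t]
\centering\footnotesize
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\begin{tabularx}{\columnwidth}{XXX}
\toprule
 & \textbf{Proof in~\cite{ahmed}} & \textbf{This paper}\\
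\midrule
Induction over & value iterates, then a limit & the two timers\\
Objects compared & value function and both $Q$-values & one function $G$\\
Value monotone in sender's timer & invoked & not used\\
Threshold monotone in sender's timer & one step unsupported & two-case comparison\\
\bottomrule
\end{tabularx}
\end{table}

\textbf{Section~\ref{sec:mdp}} recalls the model,
\textbf{Section~\ref{sec:policy}} states the results, and
\textbf{Section~\ref{sec:example}} solves a small instance. The whole
proof of the double-threshold rule is in
\textbf{Appendices~\ref{app:lemma} and~\ref{app:main}}.

\subsection*{Main Contributions}
\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=*]
\item We prove the double-threshold rule for every lifetime distribution
on $\{1,\dots,K\}$, every success probability, and every non-negative
reward and cost. No lemma of~\cite{ahmed} is used.
\item We correct the range of the thresholds, which must include ``never
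transmit'' exactly when $p_sr\le c$. The global properties
in~\cite[Theorem~3]{ahmed} follow at once.
\item As a complement, we give a one-paragraph proof that just-in-time
transmission is optimal on a reliable channel~\cite[Theorem~1]{ahmed}. It
assumes, as the original does, that a transmission always restores the
error constraint and costs at most one slot's reward.
\end{enumerate}

\section{MDP Formulation}
\label{sec:mdp}
The model is that of~\cite{ahmed}. We write $x$ and $y$ for the timers
called $T_r$ and $T_s$ there, and we put $x^-=\max\{x-1,0\}$.

\paragraph{State and Action}
The receiver's sample has remaining lifetime $x\in\{0,\dots,K\}$, and the
sender's stored sample has lifetime $y\in\{1,\dots,K\}$. In each slot the
sender either transmits ($a=1$) or stays silent ($a=0$).

\paragraph{Transitions}
A transmission succeeds with probability $p_s\in[0,1]$. The receiver's
next timer is $x'=y$ after a success and $x'=x^-$ in every other case. A
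new sample then arrives with lifetime $\xi\sim p_T$, where $p_T$ is any
distribution on $\{1,\dots,K\}$, and the sender's timer becomes
\[
Y_y=\max\{y-1,\xi\}.
\]
All arrivals and channel outcomes are independent.

\paragraph{Reward and Objective}
A slot earns $r\ind\{x'>0\}-ca$, where $r,c\ge0$. The sender maximizes the
long-run average of the expected reward.

\paragraph{Bellman Equation}
For a function $V$ on the states, let
\begin{equation}\label{eq:W}
W(u,y)=r\ind\{u>0\}+\E\,V(u,Y_y).
\end{equation}
This is the value of ending the slot with receiver timer
$u\in\{0,\dots,K\}$. The two actions have values
\begin{align*}
Q(x,y,0)&=W(x^-,y),\\
Q(x,y,1)&=-c+p_sW(y,y)+(1-p_s)W(x^-,y),
\end{align*}
and the Bellman equation is
\begin{equation}\label{eq:bellman}
\rho+V(x,y)=\max\{Q(x,y,0),\,Q(x,y,1)\}.
\end{equation}
Fix any solution $(\rho,V)$. As in~\cite{ahmed}, the optimal policy is
$\pi^*=\ind\{\Delta Q>0\}$, where
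$\Delta Q(x,y)=Q(x,y,1)-Q(x,y,0)$. That a solution exists and that
$\pi^*$ is optimal are standard facts, which~\cite{ahmed} takes as its
starting point. Appendix~\ref{app:bellman} verifies them for completeness.

\section{Optimal Scheduling Policy}
\label{sec:policy}
Define the \emph{value of a delivery} by
\[
G(u,y)=W(y,y)-W(u,y).
\]
It is what we gain if the receiver ends the slot with timer $y$ in place
of $u$. Clearly $G(y,y)=0$, and
\begin{equation}\label{eq:gap}
\Delta Q(x,y)=p_s\,G(x^-,y)-c.
\end{equation}

\begin{lemma}\label{lem:G}
$G(u,y)$ is non-increasing in $u$ and non-decreasing in $y$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:lemma}.
\end{proof}

The idea is as follows. Compared with a free and certain delivery of value
$g$, silence loses $g$ and an attempt loses $c+(1-p_s)g$. The smaller of
these two losses is a non-decreasing function of $g$. Inequalities between
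values of $G$ therefore pass through the Bellman equation, and we never
need to know which action is chosen.

\begin{theorem}[Double-threshold rule]\label{thm:main}
There are thresholds $\theta(y)\in\{-1,0,\dots,K\}$ such that
\[
\pi^*(x,y)=1\iff x\le\theta(y),
\]
and they satisfy:
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=2em]
\item $\theta(1)\le\theta(2)\le\dots\le\theta(K)$;
\item all of them lie in $\{0,\dots,K\}$ if and only if $p_sr>c$;
\item $\theta(y)\le y$ for every $y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

The value $\theta(y)=-1$ means that a sample of lifetime $y$ is never
sent. Theorem~2 of~\cite{ahmed} is printed with the range $\{0,\dots,K\}$.
By~(ii), that wording is correct when $p_sr>c$ and needs the extra value
$-1$ otherwise. Parts~(ii) and~(iii), together with the threshold form,
also give the three assertions of~\cite[Theorem~3]{ahmed}.

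\begin{remark}[The step missing from the original proof]\label{rem:gap}
When $\xi<y$, the argument in~\cite[Appendix~C]{ahmed} asserts
\begin{equation}\label{eq:missing}
V(y{+}1,y)-V(u,y)\ \ge\ V(y,y{-}1)-V(u,y{-}1)
\end{equation}
on the ground that $V$ is non-decreasing in both arguments. That is not
enough: for $V(x,y)=\min\{x+y,3\}$, $y=2$ and $u=0$, the inequality reads
$1\ge2$. For solutions of~\eqref{eq:bellman} it is nevertheless true. It
is the second case of Step~3 in Appendix~\ref{app:lemma}.
\end{remark}

\subsection{Reliable Channels}
\label{ssec:jit}
The linear-system result of~\cite{ahmed} is independent of
Theorem~\ref{thm:main} and also has a short proof. A sensor runs a Kalman
filter with posterior covariances $P_{n|n}$. The predicted covariances are
$P_{n|m}=h^{n-m}(P_{m|m})$, where $h(X)=AXA^\top+\Sigma$, with $A$ the
system matrix and $\Sigma$ the process noise covariance. These covariances
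and the error tolerances $\tau_n$ do not depend on the schedule.

Every transmission succeeds. Slot $n$ earns
$\ind\{\tr P_{n|m}\le\tau_n\}-\kappa a_n$, where $m\le n$ is the latest
transmission slot ($m=0$ if there is none) and $\kappa$ is the weighted
cost, called $\beta c$ in~\cite{ahmed}. Set $m_0=0$ and
\[
m_{k+1}=\min\{n>m_k:\tr P_{n|m_k}>\tau_n\}.
\]
The \emph{just-in-time} (JIT) policy transmits at
$m_1,m_2,\dots$.\footnote{These are the epochs used in the proof and the
value formula of~\cite[Appendix~A]{ahmed}. The rule written in the main
text of that paper fires one slot earlier.}

\begin{theorem}[Optimality of JIT]\label{thm:jit}
Suppose that $0\le\kappa\le1$ and $\tr P_{n|n}\le\tau_n$ for all $n$. On
every realization and for every $N$, JIT maximizes the total reward in
slots $0,\dots,N-1$. If $m_k/k$ converges almost surely to a constant
$\bar T$, its average reward is $1-\kappa/\bar T$.
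\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:jit}.
\end{proof}

\section{Numerical Example}
\label{sec:example}
Take $K=2$, $p_s=1/2$, $r=32$, $c=8$, and $p_T$ uniform.
Table~\ref{tab:example} gives a solution of~\eqref{eq:bellman} with
$\rho=13$. It can be checked from $W(0,y)=0$, $W(1,y)=32$ and
$W(2,y)=52$. The thresholds are $\theta(1)=1$ and $\theta(2)=2$.

\begin{table}[h]
\centering\footnotesize
\caption{An exact solution for $K=2$.}
\label{tab:example}
\begin{tabular}{lrrrr}
\toprule
 & $V(x,1)$ & $V(x,2)$ & $\Delta Q(x,1)$ & $\Delta Q(x,2)$\\
\midrule
$x=0,1$ & $-5$ & $5$ & $8$ & $18$\\
$x=2$ & $19$ & $21$ & $-8$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

Here $V(1,2)-V(1,1)=10$ exceeds $V(2,2)-V(2,1)=2$. Thus $V$ need not be
supermodular, and~\eqref{eq:missing} cannot be obtained by establishing
that property.

\section{Conclusion}
The double-threshold rule follows from one recursion for the value of a
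delivery and two finite inductions. The proof uses two features of the
model. The loss from the better action is monotone in the value of a
delivery, and delivering a lifetime that the receiver would hold anyway is
worth nothing. It would be interesting to know whether a similar recursion
exists when several senders share the channel.

\appendices
\section{Proof of Lemma~\ref{lem:G}}
\label{app:lemma}

\noindent\textbf{Step 1: The recursion.}
The function
\[
\phi(g)=\min\{g,\ c+(1-p_s)g\}
\]
is non-decreasing. Subtracting $W(y,y)$ from both action values turns the
Bellman equation into
\[
\rho+V(x,y)=W(y,y)-\phi\bigl(G(x^-,y)\bigr).
\]
By~\eqref{eq:W}, $G(u,y)=r\ind\{u=0\}+\E[V(y,Y_y)-V(u,Y_y)]$. Substitute
for both values of $V$. The terms $\rho$ and $W(Y_y,Y_y)$ cancel, leaving
\begin{multline}\label{eq:rec}
G(u,y)=r\ind\{u=0\}\\
+\E\Bigl[\phi\bigl(G(u^-,Y_y)\bigr)-\phi\bigl(G(y-1,Y_y)\bigr)\Bigr].
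\end{multline}

\medskip
\noindent\textbf{Step 2: Induction on $u$.}
We show that $G(u,y)\ge G(u+1,y)$ for all $y$, where $0\le u<K$.
By~\eqref{eq:rec}, the difference of the two sides is
\[
r\ind\{u=0\}+\E\Bigl[\phi\bigl(G(u^-,Y_y)\bigr)-\phi\bigl(G(u,Y_y)\bigr)\Bigr].
\]
This equals $r$ for $u=0$. For $u\ge1$ it is non-negative by the claim for
$u-1$.

\medskip
\noindent\textbf{Step 3: Induction on $y$.}
We show that $G(u,y)\le G(u,y+1)$ for all $u$, where $1\le y<K$. Fix $\xi$
and replace $y$ by $y+1$ in the bracket of~\eqref{eq:rec}.
\begin{itemize}[leftmargin=1.2em]
\item If $\xi\ge y$, then $Y_y=Y_{y+1}=\xi$. The bracket changes by
\[
\phi\bigl(G(y-1,\xi)\bigr)-\phi\bigl(G(y,\xi)\bigr),
\]
which is non-negative by Step~2. For $y=1$ this is the only case, so the
induction starts.
\item If $\xi<y$, then $Y_y=y-1$ and $Y_{y+1}=y$. The subtracted term is
$\phi(0)$ both times, since $G(y-1,y-1)=G(y,y)=0$. The bracket changes by
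\[
\phi\bigl(G(u^-,y)\bigr)-\phi\bigl(G(u^-,y-1)\bigr),
\]
which is non-negative by the claim for $y-1$.
\end{itemize}
Averaging over $\xi$ proves the claim for $y$.\hfill\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
By~\eqref{eq:gap} and Lemma~\ref{lem:G}, $\Delta Q(x,y)$ is non-increasing
in $x$ and non-decreasing in $y$. So $\{x:\Delta Q(x,y)>0\}$ is an initial
segment of $\{0,\dots,K\}$ that grows with $y$. Let $\theta(y)$ be its
largest element, or $-1$ if it is empty. This gives the threshold form
and~(i).

Equation~\eqref{eq:rec} gives $G(0,1)=r$, so $\Delta Q(0,1)=p_sr-c$. Hence
$\theta(1)\ge0$ if and only if $p_sr>c$, and (ii) follows from~(i).
Finally, if $x>y$, then $G(x^-,y)\le G(y,y)=0$, so
$\Delta Q(x,y)\le-c\le0$. This proves~(iii).\hfill\qed

\section{Proof of Theorem~\ref{thm:jit}}
\label{app:jit}
We use the classical disjoint-intervals bound for greedy covering. A
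Kalman update satisfies $P_{j|j}\preceq P_{j|j-1}$, and $h$ preserves
$\preceq$. Hence $P_{n|j}\preceq P_{n|j-1}$ for $1\le j\le n$, which is
the covariance ordering also used in~\cite{ahmed}. Call one minus a slot's
reward its \emph{loss}, and note that losses are non-negative. Consider
any schedule on a block $(m_{k-1},m_k]$ with $m_k<N$. If it transmits in
the block, it loses at least $\kappa$. If it does not, its covariance in
slot $m_k$ dominates $P_{m_k|m_{k-1}}$, so it violates the tolerance and
loses $1\ge\kappa$. JIT never violates the tolerance, so it loses exactly
$\kappa$ on each of these disjoint blocks and nothing elsewhere. It is
therefore optimal, with total reward $N-\kappa\,|\{k\ge1:m_k<N\}|$. If
$m_k/k\to\bar T$, this count divided by $N$ tends to $1/\bar T$, and
bounded convergence gives the average reward.\hfill\qed

\section{Solvability of the Bellman Equation}
\label{app:bellman}
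This is the standard vanishing-discount argument~\cite[Ch.~V]{ross}. Let
$V_\gamma$ be the optimal value with discount factor $\gamma<1$. Run two
copies of the system from states $s$ and $s'$ with the same arrivals,
channel outcomes and actions, the actions being optimal for the first
copy. The sender timers agree from slot $K$ on. During the next $K$ slots,
either a delivery makes the receiver timers equal or both run down to
zero. The copies thus coincide from slot $2K$ on and always pay the same
costs, so $V_\gamma(s)-V_\gamma(s')\le2Kr$ for all $s,s'$.

Fix a state $s_0$. Both $(1-\gamma)V_\gamma(s_0)$ and
$V_\gamma-V_\gamma(s_0)$ are bounded, so they converge along some sequence
$\gamma\uparrow1$ to a pair $(\rho,V)$. The discounted Bellman equation
then becomes~\eqref{eq:bellman}. For any solution of~\eqref{eq:bellman},
summing the equation along a trajectory shows that the expected $N$-slot
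reward of any policy is at most $N\rho+O(1)$, while that of $\pi^*$ equals
$N\rho+O(1)$. Hence $\pi^*$ is optimal.\hfill\qed

\end{document}
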